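\documentclass[11pt,oneside]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Exact posterior contraction exponents at beta-type densities in non-linear latent variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
A non-linear latent variable model represents an observation as an unknown transfer function of a $\mbox{U}(0,1)$ variable plus Gaussian noise. With a rescaled squared exponential Gaussian process prior on the function and an inverse-gamma prior on the noise level, the posterior has been reported to adapt to every degree of smoothness of a compactly supported density. We show that it does not. If the true density is a $\mbox{Beta}(\kappa,\kappa)$ density, $\kappa\ge1$, times a smooth positive function, then a posterior draw lies at Hellinger distance $n^{-\gamma_\kappa+o(1)}$ from it, where
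\[
\gamma_\kappa=\min\Big\{\frac{\kappa}{2\kappa+2},\ \frac{\kappa}{4\kappa-1}\Big\}.
\]
This exponent is $1/4$ at the uniform density, peaks at $3/10$ at the semicircle law, and then decreases as the density becomes smoother. For $\kappa>1$, posterior draws of the transfer function fold a polynomial number of times, and the rate is attained by projecting a planar spiral. We also prove a best-case bound. For a density with all moments finite, contraction of the root Kullback--Leibler divergence at a rate $n^{-\gamma}$ with $\gamma>1/3$ forces tails between Gaussian and Weibull. Such a rate is therefore impossible at every compactly supported density.
\vspace*{.3in}

\section{Introduction}

Any distribution on the line is the image of the uniform distribution under some map. Kundu and Dunson \cite{KD} turned this fact into a Bayesian density estimator by giving the map, called the \emph{transfer function}, a Gaussian process prior and adding Gaussian noise. Their non-linear latent variable model (NL-LVM) is a univariate relative of the Gaussian process latent variable model of \cite{Law}.

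The rate theory for this model is built on the quantile function. Pati, Bhattacharya and Dunson \cite{PBD} considered twice differentiable densities. Zhou, Pati, Bhattacharya and Dunson \cite{ZPBD} combined the rescaled process of \cite{VZ} with the higher order approximation of \cite{KRV}. They stated that, for every $\beta>0$, the posterior contracts at the Hellinger rate $n^{-\beta/(2\beta+1)}$, up to logarithms, at compactly supported densities whose logarithm is $\beta$-H\"older. The statement reappears in \cite{Plu}. It is natural to ask how fast this posterior can contract at a compactly supported density, and whether the quantile function is the right transfer function to aim for.

Existing lower bounds do not answer these questions. Castillo \cite{Cas} gave lower bounds for Gaussian priors in the norm of the space carrying the process. In the NL-LVM, however, a Hellinger ball contains all rearrangements of a transfer function, so it is far from being a norm ball. Work on push-forward generative models \cite{Jai,Sal,TD,TLEB} shows that heavy tails or separated modes require a generator with a large first derivative. It does not give posterior rates, and our main examples are unimodal with bounded support. In the positive direction, Kwon and Chae \cite{KC} obtained near-minimax rates over locally H\"older classes with the same latent structure and a piecewise linear transfer function. The limitations found below thus come from the prior.

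This article makes two contributions, both for the prior of \cite{ZPBD}. First, we find the exact Hellinger contraction exponent at every density that is a smooth positive multiple of a $\mbox{Beta}(\kappa,\kappa)$ density with $\kappa\ge1$. The case $\kappa=1$ shows that the rate stated in \cite{ZPBD,Plu} fails for every $\beta>1/2$. For $\kappa>1$ the exponent exceeds the value $1/4$ to which monotone transfer functions are limited, and the posterior concentrates on functions with many folds. The lower bound comes from the curvature at a fold, and the upper bound from an explicit spiral. Second, we show that contraction in root Kullback--Leibler divergence with an exponent above $1/3$ is impossible at \emph{every} compactly supported density, as is the corresponding prior mass condition. Hence no additional smoothness or boundary assumption can restore the argument of \cite{ZPBD} for $\beta>1$.

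Section \ref{sec:notn} fixes notation and Section \ref{sec:f0} describes the true densities. Section \ref{sec:model} recalls the model and explains why folding helps. The theorems are stated in Section \ref{sec:main}, prepared in Section \ref{sec:aux} and proved in Section \ref{sec:proof}. Section \ref{sec:disc} lists what remains open, and the appendix contains routine estimates for the prior.

\section{Notations}\label{sec:notn}

The observations $Y^{(n)}=(Y_1,\dots,Y_n)$ are an independent sample from a density $f_0$ on $\mathbb{R}$. For densities $f,g$ put
\[
h^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad K(f,g)=\int f\log(f/g),\qquad V(f,g)=\int f\log^2(f/g),
\]
so that $h^2\le K$. We write $F(E)=\int_Ef$ and $\bar F(x)=F((x,\infty))$, and similarly $F_0,\bar F_0$ for $f_0$. The triangle inequality in $L_2(E)$ gives
\begin{equation}\label{eq:sets}
\big|\sqrt{F(E)}-\sqrt{F_0(E)}\big|\le h(f,f_0)\qquad\text{for every Borel set }E.
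\end{equation}
The standard normal density and survival function are $\phi$ and $\bar\Phi$, and $\phi_\sigma=\sigma^{-1}\phi(\cdot/\sigma)$. The Lebesgue measure of $E$ is $|E|$, and $N(\epsilon,S,d)$ is the covering number of $S$ in the metric $d$.

For continuous $\mu:[0,1]\to\mathbb{R}$, a connected component of $\{\mu>u\}$ is \emph{interior} if it contains neither $0$ nor $1$. Every interior component contains a local maximum of $\mu$. The \emph{number of folds} $\cN(\mu)$ is the supremum over $u$ of the number of interior components. It is zero for monotone $\mu$.

The symbols $\precsim$, $\succsim$ and $\asymp$ hide positive constants. These constants, and those written $c,C$, may depend on $f_0$, the prior and fixed auxiliary parameters such as $\delta$, $m$ or the order of a derivative.

\section{Assumptions on the true density}\label{sec:f0}

The exact rates concern the following class.

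\begin{ass}\label{ass:beta}
For some $\kappa\ge1$, some $a_0<b_0$ and some strictly positive $w\in C^\infty[a_0,b_0]$,
\[
f_0(y)=\{(y-a_0)(b_0-y)\}^{\kappa-1}w(y)\quad\text{on }(a_0,b_0),\qquad f_0=0\quad\text{elsewhere}.
\]
\end{ass}

For constant $w$ these are the symmetric beta densities, including the uniform density ($\kappa=1$) and the semicircle law ($\kappa=3/2$). The uniform density on $[0,1]$ satisfies Assumptions 3.1 and 3.2 of \cite{ZPBD} for every $\beta$. As $\kappa$ grows, $f_0$ becomes smoother as a function on the whole line.

The best-case bound needs only a moment condition, which every compactly supported density satisfies.

\begin{ass}\label{ass:mom}
$\int|y|^jf_0(y)\,dy<\infty$ for every $j\ge1$.
\end{ass}

\section{The NL-LVM model}\label{sec:model}

In the model, $Y_i=\mu(\eta_i)+\epsilon_i$ with independent $\eta_i\sim\mbox{U}(0,1)$ and $\epsilon_i\sim\mbox{N}(0,\sigma^2)$. If $\nu_\mu$ is the law of $\mu(\eta_1)$, an observation has density
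\[
f_{\mu,\sigma}(y)=\int_0^1\phi_\sigma(y-\mu(t))\,dt=(\phi_\sigma*\nu_\mu)(y).
\]
Joint convexity of $h^2$ and the formula for the distance between two normal laws give, as in Lemma 6.1 of \cite{ZPBD},
\begin{equation}\label{eq:lip}
h(f_{\mu_1,\sigma_1},f_{\mu_2,\sigma_2})\precsim\frac{\norm{\mu_1-\mu_2}_\infty+|\sigma_1-\sigma_2|}{\sigma_1\vee\sigma_2}.
\end{equation}

The following informal picture guides the proofs. Under Assumption \ref{ass:beta}, the layer of width $s$ at an endpoint of the support has mass of order $s^\kappa$. To achieve $h^2\approx s^\kappa$ we need $\sigma\precsim s$, and $\mu$ must spend a time of order $s^\kappa$ in the layer. A transfer function that varies on the time scale $1/a$ costs about $a$ in log prior probability. The quantile function resolves the layer only if $a\approx s^{-\kappa}$. A function that enters the layer and turns back, with curvature $a^2$, stays there for a time $\sqrt s/a$. It therefore needs only $a\approx s^{1/2-\kappa}$.

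The difficulty is that each fold puts an inverse square root singularity into the density of $\nu_\mu$. Very many such singularities must add up to $f_0$ with high precision. We arrange this by writing $f_0$ as the marginal of a density on a disc and letting $\mu$ be one coordinate of a spiral that fills the disc.

\section{The main theorems}\label{sec:main}

We use the prior $\Pi$ of \cite{ZPBD} throughout.

\begin{ass}\label{ass:prior}
The transfer function is $\mu(t)=W(At)$, where $W$ is the centered Gaussian process with covariance $e^{-(s-t)^2}$. The variable $A>0$ has a density $g$ with
\[
C_1a^pe^{-D_1a\log^qa}\le g(a)\le C_2a^pe^{-D_2a\log^qa}
\]
for large $a$, where $C_i,D_i>0$ and $p,q\ge0$. The noise level is $\sigma\sim\mbox{IG}(a_\sigma,b_\sigma)$, and $W,A,\sigma$ are independent.
\end{ass}

For $\kappa\ge1$ define
\begin{equation}\label{eq:exps}
b=\max\Big\{1,\kappa-\frac12\Big\},\qquad \alpha=\frac{2b}{\kappa},\qquad
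\gamma_\kappa=\frac1{2+\alpha}=\min\Big\{\frac{\kappa}{2\kappa+2},\frac{\kappa}{4\kappa-1}\Big\}.
\end{equation}

\begin{thm}\label{thm:exact}
Let Assumptions \ref{ass:beta} and \ref{ass:prior} hold.
\begin{enumerate}
\item[(i)] As $\epsilon\to0$, $\ -\log\Pi\{h(f_{\mu,\sigma},f_0)\le\epsilon\}=\epsilon^{-\alpha+o(1)}$.
\item[(ii)] For every $\delta>0$, in probability under $f_0$,
\[
\Pi\big\{n^{-\gamma_\kappa-\delta}\le h(f_{\mu,\sigma},f_0)\le n^{-\gamma_\kappa+\delta}\mid Y^{(n)}\big\}\to1 .
\]
\item[(iii)] If $\kappa>1$, then $\gamma_\kappa>1/4$ and, for every $\delta>0$, in probability under $f_0$,
\[
\Pi\big\{\cN(\mu)\ge n^{(4\gamma_\kappa-1)/(2\kappa)-\delta}\mid Y^{(n)}\big\}\to1 .
\]
\end{enumerate}
\end{thm}

The exponent increases from $\gamma_1=1/4$ to $\gamma_{3/2}=3/10$. It then decreases through $\gamma_2=2/7$ and $\gamma_3=3/11$ back towards $1/4$.

\begin{rem}
For the uniform density, part (ii) contradicts Theorem 5.1 of \cite{ZPBD} and Theorem 3.2 of the arXiv version of \cite{Plu} whenever $\beta>1/2$. The proof of Lemma 6.4 in \cite{ZPBD} continues $f_0$ beyond its support before convolving, which omits the error at the endpoints.
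\end{rem}

One might hope to recover the minimax rate by requiring $f_0$ to vanish at the endpoints in some other way. The next theorem limits every such attempt.

\begin{thm}\label{thm:best}
Let Assumptions \ref{ass:mom} and \ref{ass:prior} hold, and let $1/3<\gamma<1/2$. Suppose that, for some $M>0$, one of the following is true:
\begin{enumerate}
\item[(a)] $\Pi\{h(f_{\mu,\sigma},f_0)\le Mn^{-\gamma}\}\ge\exp(-Mn^{1-2\gamma})$ for all large $n$;
\item[(b)] $\Pi\{K(f_0,f_{\mu,\sigma})\le Mn^{-2\gamma}\mid Y^{(n)}\}\to1$ in probability under $f_0$.
\end{enumerate}
Then, as $y\to\infty$,
\begin{equation}\label{eq:tails}
\exp\{-y^{r_\gamma+o(1)}\}\le\bar F_0(y)\le\exp(-cy^2),\qquad r_\gamma=\frac{4\gamma-1}{3\gamma-1},
\end{equation}
and the left tail obeys the same bounds. In particular, if $f_0$ has compact support, then (a) and (b) both fail for every $\gamma>1/3$ and every $M$.
\end{thm}

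\begin{rem}
Condition (a) is weaker than the usual prior mass condition for the rate $n^{-\gamma}$, such as (7.3) in \cite{ZPBD}. A normal density satisfies (a) for all $\gamma<1/2$, by \eqref{eq:lip} and Lemma \ref{lem:prior}(iii) below with a constant transfer function. Conversely, $r_\gamma\to2$ as $\gamma\to1/2$. Under Assumption \ref{ass:mom}, nearly parametric rates in the sense of (a) or (b) thus require $-\log\bar F_0(y)=y^{2+o(1)}$.
\end{rem}

\section{Auxiliary results}\label{sec:aux}

For an integer $m\ge3$ and $a>1$, define the sieve
\[
\Theta_m(a)=\big\{(\mu,\sigma):\mu\in C^m[0,1],\ \norm{\mu}_\infty\le a,\ \norm{\mu^{(m)}}_\infty\le a^{m+1},\ a^{-1}\le\sigma\le e^a\big\}.
\]
The first lemma collects what the theorems need from the Gaussian process. It is proved in the appendix.

\begin{lem}\label{lem:prior}
Let Assumption \ref{ass:prior} hold.
\begin{enumerate}
\item[(i)] $\Pi\{\Theta_m(a)^c\}\le e^{-ca}$ for large $a$.
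\item[(ii)] $\log N(\epsilon,\{f_{\mu,\sigma}:(\mu,\sigma)\in\Theta_m(a)\},h)\precsim a(a^2/\epsilon)^{1/m}$ for $0<\epsilon<1$.
\item[(iii)] Let $\mu_a\in C^\infty[0,1]$ satisfy $\norm{\mu_a^{(j)}}_\infty\le C_ja^j$ for all $j\ge0$, with $C_j$ free of $a$. For fixed $R,\delta>0$ and large $a$,
$\ \Pi\{\norm{\mu-\mu_a}_\infty\le a^{-R}\}\ge\exp(-a^{1+\delta})$.
\end{enumerate}
\end{lem}

These statements survive a fixed affine change of the data, applied also to $\mu$ and $\sigma$, and the law of $\sigma$ remains inverse-gamma. Whenever Assumption \ref{ass:beta} is in force we therefore take $[a_0,b_0]=[-1,1]$.

On short intervals, functions in the sieve obey a Markov-type inequality.

\begin{lem}\label{lem:markov}
Let $\norm{\mu^{(m)}}_\infty\le a^{m+1}$, let $\delta>0$, and let $I\subset[0,1]$ be an interval with $|I|\le a^{-1-\delta}$. Suppose that $|\mu-u|\le R$ on a subset of $I$ of measure at least $|I|/2$, where $u\in\mathbb{R}$ and $R\ge a^{1-m\delta}$. Then $\sup_I|\mu^{(j)}|\le C_mR/|I|^j$ for $j=1,2$.
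\end{lem}

\begin{proof}
Rescale $I$ to $[0,1]$. The $m$th derivative of $\mu-u$ is then at most $a^{1-m\delta}\le R$. So $\mu-u$ differs from a polynomial $P$ of degree less than $m$ by a remainder that is bounded by $R$, together with its first two derivatives. A set of measure $1/2$ contains $m$ points at mutual distance at least $1/(4m)$. Thus $|P|\le2R$ at $m$ such points, and Lagrange interpolation bounds $P'$ and $P''$ by a multiple of $R$.
\end{proof}

The next lemma describes every good approximation to $f_0$ and yields the lower bounds in Theorem \ref{thm:exact}.

\begin{lem}\label{lem:fold}
Let Assumption \ref{ass:beta} hold and suppose $h^2(f_{\mu,\sigma},f_0)\le s^\kappa$, where $s$ is sufficiently small. Put $\bar s=s\log^2(1/s)$. Then
\begin{enumerate}
\item[(i)] $\sigma\le s\log(1/s)$.
\end{enumerate}
Suppose in addition that $\kappa>1$, $\norm{\mu^{(m)}}_\infty\le a^{m+1}$ and $a^{1-m\delta}\le s$, where $a>1$ and $\delta>0$. Put $\ell=a^{-1-\delta}$. Then
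\begin{enumerate}
\item[(ii)] $\ell\precsim\bar s^{\,\kappa-1/2}$;
\item[(iii)] there is a constant $C_*$ such that $\cN(\mu)\succsim(\ell/\bar s^{\,\kappa})^{1/(2\kappa)}$ whenever $\ell\ge C_*\bar s^{\,\kappa}$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $f=f_{\mu,\sigma}$ and $L=\log(1/s)$. By \eqref{eq:sets}, $\bar F(1)\le s^\kappa$ and $\bar F(1-C_0s)\ge4s^\kappa$ for a suitable $C_0$. Suppose $\sigma>sL$, so that $t=C_0s/\sigma\le C_0/L$. The normal hazard rate at $u$ is at most $1+u_+$. Hence $\bar\Phi(u-t)\le2\bar\Phi(u)$ for $u\le L^{2/3}$, while $\bar\Phi(u-t)\le s^\kappa$ for $u>L^{2/3}$. Integrating over the mixing measure gives $\bar F(1-C_0s)\le2\bar F(1)+s^\kappa\le3s^\kappa$. This contradiction proves (i).

By (i), the noise exceeds $\bar s$ in absolute value with probability at most $s^\kappa$. If $E$ is an interval and $E^+$ its $\bar s$-neighborhood, \eqref{eq:sets} therefore gives
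\[
\nu_\mu(E)\le2F_0(E^+)+3s^\kappa,\qquad F_0(E)\le2\nu_\mu(E^+)+4s^\kappa .
\]
Let $U(z)=|\{\mu>1-z\}|$. For $2\bar s\le z\le1/2$ and $u\ge1-z$ we obtain
\begin{equation}\label{eq:occ}
U(z)\asymp z^\kappa,\qquad \big|\{|\mu-u|\le\bar s\}\big|\precsim\bar sz^{\kappa-1},\qquad\big|\{|\mu|>1+\bar s\}\big|\le6s^\kappa .
\end{equation}

If $\ell<C_*\bar s^{\,\kappa}$, then (ii) is immediate. So assume $\ell\ge C_*\bar s^{\,\kappa}$ with $C_*$ large. Call $z$ \emph{admissible} if $2\bar s\le z\le c_1\ell^{1/\kappa}$, where $c_1\le1/4$ is small enough to ensure $U(z)\le\ell$. Let $z$ be admissible and let $I$ be a component of $\{\mu>1-z\}$. If $|I|\ge12s^\kappa$, then $|\mu-1|\le z$ on at least half of $I$. By Lemma \ref{lem:markov},
\begin{equation}\label{eq:comp}
\text{either}\quad|I|<12s^\kappa\qquad\text{or}\qquad\sup_I|\mu^{(j)}|\precsim z/|I|^j\quad(j=1,2).
\end{equation}

We first show that the two components containing $0$ and $1$ cannot account for $U$ at all levels. Let $z<z'$ be admissible, suppose $\mu(0)>1-z$, and let $I$ be the component of $\{\mu>1-z'\}$ containing $0$. In the second case of \eqref{eq:comp}, $\mu>1-2z$ on an interval of length $c|I|z/z'$. Since $U(2z)\precsim z^\kappa$,
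\[
|I|\precsim z'z^{\kappa-1}\asymp(z/z')^{\kappa-1}U(z').
\]
This bound is trivial in the first case. As $\kappa>1$, there is a constant $\Lambda>1$ such that $|I|\le U(z')/4$ whenever $z'\ge\Lambda z$.

Now take three admissible levels $z_0,\Lambda z_0,\Lambda^2z_0$. The component containing $0$ can be longer than $U/4$ only at the first of these levels at which it exists. The same holds for the component containing $1$. Hence, at one of the three levels $z$,
\begin{equation}\label{eq:interior}
\text{the interior components of }\{\mu>1-z\}\text{ have total length at least }U(z)/2 .
\end{equation}

To prove (ii), take $z_0=2\bar s$. By \eqref{eq:interior} there is a point $t_0$ with $\mu'(t_0)=0$ and $\mu(t_0)>1-z$, where $z\asymp\bar s$. By the last bound in \eqref{eq:occ}, Lemma \ref{lem:markov} applies with $u=0$ and $R=2$ to every interval of length $\ell$. Thus $\norm{\mu''}_\infty\precsim\ell^{-2}$, and $\mu>1-2z$ within distance $c\ell\sqrt z$ of $t_0$. It follows that $\ell\sqrt z\precsim U(2z)\precsim z^\kappa$, which is (ii).

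To prove (iii), take $z_0=c_1\Lambda^{-2}\ell^{1/\kappa}$. Let $I$ be an interior component at the level $z$ in \eqref{eq:interior}, and let $t_0$ maximize $\mu$ on $I$. In the second case of \eqref{eq:comp}, $|\mu-\mu(t_0)|\le\bar s$ on an interval of length $c|I|(\bar s/z)^{1/2}$. The middle bound in \eqref{eq:occ} then gives $|I|\precsim z^\kappa(\bar s/z)^{1/2}$, which again is trivial in the first case. By \eqref{eq:interior}, there are at least $c(z/\bar s)^{1/2}\asymp(\ell/\bar s^{\,\kappa})^{1/(2\kappa)}$ interior components.
\end{proof}

\begin{rem}
For $\kappa>1$ and monotone $\mu$, part (iii) forces $a^{1+\delta}\succsim\bar s^{\,-\kappa}$. Hellinger accuracy $\epsilon$ then needs $a$ of order nearly $\epsilon^{-2}$, and balancing $a$ against $n\epsilon^2$ gives only $n^{-1/4}$.
\end{rem}

We now construct a folded function that matches parts (i) and (ii) of the lemma. The operator $T$ in the proof is a differential version of the bias correction in \cite{KRV}. That a tight spiral can sample a planar function accurately is familiar from sampling theory \cite{BW}. Here the spiral must also be traversed with bounds on all derivatives, which calls for a separate treatment of its center.

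\begin{lem}\label{lem:spiral}
Let Assumption \ref{ass:beta} hold and fix $0<\delta<1/2$. For small $\sigma$, put $\xi=\sigma^{1-\delta}$ and $a=\sigma^{-b-3\delta}$. There is $\mu_\sigma\in C^\infty[0,1]$ whose range contains $[-1+2\xi,1-2\xi]$ and which satisfies
\[
h^2(f_{\mu_\sigma,\sigma},f_0)\precsim\xi^\kappa\log(1/\xi),\qquad\norm{\mu_\sigma^{(j)}}_\infty\le C_ja^j\quad(j\ge0),
\]
with $C_j$ free of $\sigma$.
\end{lem}

\begin{proof}
Put $\tau=\sigma^{1+\delta}$ and $\Delta=\sigma^{1+2\delta}$, so that $\Delta\ll\tau\ll\sigma\ll\xi$. Fix an even integer $k\ge(\kappa+2)/\delta$. We use polar coordinates $(x,y)=(r\sin\theta,r\cos\theta)$ and write $\cP H(y)=\int H\,dx$ for the marginal of a planar function $H$.

\emph{Step 1: lifting to the disc.} Let $G=c_\kappa(1-r^2)^{\kappa-3/2}w(y)$ for $r<1$ and $G=0$ otherwise, where $c_\kappa^{-1}=\int_{-1}^1(1-u^2)^{\kappa-3/2}du$. Then $\cP G=f_0$. Let $\chi(r)\in[0,1]$ be a fixed smooth function of $(1-r)/\xi$ that equals $1$ for $r\le1-2\xi$ and $0$ for $r\ge1-\xi$. Define
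\[
T=\sum_{0\le j<k/2}\frac{(-\sigma^2/2)^j}{j!}\,\partial_y^{2j},\qquad B(y)=\exp\Big(-\frac1{1-4y^2}\Big)1_{\{|y|<1/2\}},
\]
\[
\tilde G=G+(T-1)(\chi G)-c_0B(x)B(y),
\]
where $c_0>0$ is so small that $c_0B(x)B(y)\le G/2$. The subtracted bump is a reserve of mass, to be restored in Step 3.

Write $\psi(r^2)=\chi(r)(1-r^2)^{\kappa-3/2}$, so that $|\psi^{(i)}(r^2)|\precsim(1-r)^{\kappa-3/2-i}$. The function $\partial_y^j(\chi G)$ is a sum of terms $\psi^{(i)}(r^2)$, $i\le j$, each multiplied by a fixed smooth function of $y$. Hence $|(T-1)(\chi G)|\precsim(\sigma/\xi)^2G$, and for $r\le1-\xi$,
\begin{equation}\label{eq:G}
\tilde G\asymp(1-r)^{\kappa-3/2},\qquad|\partial_r^i\partial_\theta^j\tilde G|\precsim(1-r)^{\kappa-3/2-i}\quad(i,j\ge0).
\end{equation}
In particular, angular derivatives cause no loss.

Let $\zeta(r)\in[0,1]$ be a fixed smooth function equal to $1$ for $r\le0.3$ and $0$ for $r\ge1/3$. Split $\tilde G=H_1+H_2+H_3$, where $H_1=\zeta\tilde G$ and $H_3=(1-\chi)G$. The middle part $H_2$ is smooth, vanishes outside $0.3\le r\le1-\xi$, and obeys the derivative bounds in \eqref{eq:G}.

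\emph{Step 2: the spiral.} Consider the curve $r=\Delta\theta$ for $\theta\in\Omega=[1/(4\Delta),(1-\xi)/\Delta]$. Its second coordinate is $Z(\theta)=\Delta\theta\cos\theta$. Let $\cS H$ be the image under $Z$ of the signed measure $2\pi\Delta\,[rH(r,\theta)]_{r=\Delta\theta}\,d\theta$ on $\Omega$. Grouping the points of the spiral by their angle gives, for a test function $u$,
\begin{equation}\label{eq:riemann}
\int u\,d\cS H=\int_0^{2\pi}2\pi\Delta\sum_{r\in\Delta(\theta+2\pi\mathbb{Z})\cap[1/4,\,1-\xi]}rH(r,\theta)\,u(r\cos\theta)\,d\theta .
\end{equation}
This is the polar integral for $\int u\,\cP H$, restricted to $1/4\le r\le1-\xi$, with the radial integral replaced by a Riemann sum of mesh $2\pi\Delta$. For an integrand supported in $[0,1]$, the error of such a sum is at most $2\pi\Delta$ times its total variation on $\mathbb{R}$. If the integrand is in $C^k(\mathbb{R})$, Poisson summation bounds the error by $C\Delta^k$ times the supremum of the $k$th derivative. Taking $H=H_2$ and $u=\phi_\sigma(y-\cdot)$, we get
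\begin{equation}\label{eq:err1}
\norm{\phi_\sigma*(\cS H_2-\cP H_2)}_\infty\precsim\Delta^k\sigma^{-k-1}\xi^{-1/2}\le\sigma^\kappa .
\end{equation}

\emph{Step 3: the center.} The spiral misses the disc $r<1/4$. We compensate by slowing down on one half-turn. The deficit $D=\cP H_1-\cS H_1$ is a signed measure on $[-1/3,1/3]$ of bounded total variation. Choose $J\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,k-1$. With $J_\tau=\tau^{-1}J(\cdot/\tau)$, set
\[
v=c_0\norm{B}_1B+J_\tau*D .
\]
A Taylor expansion of $\phi_\sigma$ gives
\begin{equation}\label{eq:err2}
\norm{\phi_\sigma*(J_\tau*D-D)}_\infty\precsim\tau^k\sigma^{-k-1}\le\sigma^\kappa .
\end{equation}
The function $v_0=\cP(H_11_{\{r<1/4\}})$ is nonnegative. It is also bounded and H\"older of order $1/2$, uniformly in $\sigma$. The total variation bound for \eqref{eq:riemann} yields
\[
\norm{J_\tau^{(i)}*(D-v_0)}_\infty\precsim\Delta\tau^{-i-1}=\sigma^\delta\tau^{-i}\qquad(i\ge0).
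\]
Thus $J_\tau*D=v_0+o(1)$ uniformly, and its $i$th derivative is $O(\tau^{-i})$. It vanishes outside $[-0.4,0.4]$, and on this interval $B$ is bounded away from zero. Consequently
\begin{equation}\label{eq:v}
v\asymp1\ \text{ and }\ |v^{(i)}|\precsim\tau^{-i}\ \text{ on }[-0.4,0.4],\qquad v=c_0\norm{B}_1B\ \text{ elsewhere}.
\end{equation}

Choose a half-turn $\Omega_*=[2\pi j,2\pi j+\pi]$ on which $0.7\le r\le0.8$. On the part of $\Omega_*$ where $|Z|\le0.6$ we have $Z'\le-1/3$, so $Z$ maps this part bijectively onto $[-0.6,0.6]$. Define on $\Omega$ the smooth positive function
\[
\rho=\rho_0+\rho_1,\qquad\rho_0(\theta)=2\pi\Delta\,[r\tilde G(r,\theta)]_{r=\Delta\theta},\qquad\rho_1=v(Z)\,|Z'|\,1_{\Omega_*}.
\]
The image of $\rho\,d\theta$ under $Z$ is $\nu^*=\cS\tilde G+v$. Its total mass $M$ is bounded, by \eqref{eq:G} and \eqref{eq:v}. Define $\theta(t)$ by $\int_{\min\Omega}^{\theta(t)}\rho=Mt$ and set
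\[
\mu_\sigma(t)=Z(\theta(t)),\qquad 0\le t\le1 .
\]
Then $\nu_{\mu_\sigma}=\nu^*/M$. The last full turn has radius at least $1-2\xi$, which gives the claim about the range.

\emph{Step 4: the Hellinger error.} Let $f_1=\cP(\chi G)=f_0-\cP H_3$. Since $\cP H_1+\cP H_2+c_0\norm{B}_1B=Tf_1$,
\[
\nu^*=Tf_1+(J_\tau*D-D)+(\cS H_2-\cP H_2)+\cS H_3 .
\]
The Fourier transform of $T\phi_\sigma$ is $e^{-\sigma^2\omega^2/2}\sum_{j<k/2}(\sigma^2\omega^2/2)^j/j!=1+O((\sigma\omega)^k)$. So $T\phi_\sigma$ is a kernel of order $k$ and bandwidth $\sigma$, and
\[
\norm{\phi_\sigma*Tf_1-f_1}_\infty\precsim\sigma^k\norm{f_1^{(k)}}_\infty\precsim\sigma^k\xi^{-k-1/2}\le\sigma^\kappa .
\]
Together with \eqref{eq:err1} and \eqref{eq:err2}, this shows that $f^*=\phi_\sigma*\nu^*$ satisfies
\begin{equation}\label{eq:diff}
|f^*-f_0|\le\phi_\sigma*\cS H_3+\cP H_3+C\sigma^\kappa .
\end{equation}

Let $z=1-|y|\ge3\xi$. Then
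\[
\cP H_3(y)\precsim\int_{1-2\xi}^1(1-r)^{\kappa-3/2}(r^2-y^2)^{-1/2}dr\precsim\xi^{\kappa-1/2}z^{-1/2}.
\]
The measure $\cS H_3$ comes from $O(\xi/\Delta)$ half-turns $[j\pi,(j+1)\pi]$, on which its weight per unit angle is $O(\Delta\xi^{\kappa-3/2})$. Wherever $Z=y$ on such a half-turn, $|Z'|\ge(r^2-y^2)^{1/2}-\Delta\succsim\sqrt z$, and the sign of $Z'$ depends only on the half-turn. Each half-turn therefore crosses the level $y$ at most once, and the density of $\cS H_3$ at $y$ is also $O(\xi^{\kappa-1/2}z^{-1/2})$. Beyond distance $\xi$ from the origin, $\phi_\sigma$ and its tail integral are smaller than any power of $\sigma$. Hence \eqref{eq:diff} gives
\[
|f^*-f_0|(y)\precsim\xi^{\kappa-1/2}z^{-1/2}+\sigma^\kappa\qquad\text{for }z\ge4\xi .
\]

The set $\{|Z|>1-5\xi\}$ meets $O(\xi/\Delta)$ half-turns, each in a set of angles of measure $O(\sqrt\xi)$. On it $\rho\precsim\Delta\xi^{\kappa-3/2}$, so its mass is $O(\xi^\kappa)$. Thus both $f^*$ and $f_0$ have integral $O(\xi^\kappa)$ over $\{|y|>1-4\xi\}$. Elsewhere we use $(\sqrt{f^*}-\sqrt{f_0})^2\le(f^*-f_0)^2/f_0$ and $f_0\asymp z^{\kappa-1}$. This gives
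\[
\norm{\sqrt{f^*}-\sqrt{f_0}}_2^2\precsim\xi^\kappa+\int_{4\xi}^1\big(\xi^{2\kappa-1}z^{-1}+\sigma^{2\kappa}\big)z^{1-\kappa}dz\precsim\xi^\kappa\log(1/\xi).
\]
Since $|\sqrt M-1|\le\norm{\sqrt{f^*}-\sqrt{f_0}}_2$, passing to $f_{\mu_\sigma,\sigma}=f^*/M$ at most doubles the distance.

\emph{Step 5: the derivatives.} The derivative $\mu_\sigma^{(j)}$ is $(M\rho^{-1}\partial_\theta)^jZ$ evaluated at $\theta(t)$. This is a linear combination of terms
\[
M^j\rho^{-j}Z^{(l)}\prod_e\frac{\rho^{(i_e)}}{\rho},\qquad l+\sum_ei_e=j .
\]
Each derivative of $Z$ is bounded, so it suffices to prove that $a\rho\ge1$ and $|\rho^{(i)}|\precsim\rho\,(a\rho)^i$.

By \eqref{eq:G}, $\rho\ge\rho_0\succsim\Delta\xi^{b-1}\ge\sigma^{b+2\delta}$, so $a\rho\succsim\sigma^{-\delta}$. Differentiation along the spiral is $\Delta\partial_r+\partial_\theta$, and $\Delta\le1-r$. Hence \eqref{eq:G} also gives $|\rho_0^{(i)}|\precsim\rho_0$.

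It remains to treat $\rho_1$ on $\Omega_*$. Where $|Z|\le0.4$, \eqref{eq:v} gives $\rho\asymp1$ and $|\rho_1^{(i)}|\precsim\tau^{-i}\le a^i$. On the rest of $\Omega_*$ we have $\rho\asymp\Delta+B(Z)$. Moreover,
\[
|B^{(i)}|\precsim B\log^{2i}(1/B)\precsim(B+\Delta)\log^{2i}(1/\Delta).
\]
Hence $|\rho_1^{(i)}|\precsim\rho\log^{2i}(1/\Delta)\precsim\rho\,(a\rho)^i$ there, which completes the proof.
\end{proof}

Write $\mathcal{K}(\epsilon)=\{(\mu,\sigma):K(f_0,f_{\mu,\sigma})\le\epsilon^2,\ V(f_0,f_{\mu,\sigma})\le\epsilon^2\}$.

\begin{lem}\label{lem:KL}
Under Assumptions \ref{ass:beta} and \ref{ass:prior}, $-\log\Pi\{\mathcal{K}(\epsilon)\}\le\epsilon^{-\alpha+o(1)}$ as $\epsilon\to0$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:spiral} with a small $\delta$ at a bandwidth $s$, so that $\xi=s^{1-\delta}$ and $a=s^{-b-3\delta}$. Consider the event
\[
\norm{\mu-\mu_s}_\infty\le s^{\kappa+1},\qquad s\le\sigma\le s+s^{\kappa+1}.
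\]
By Lemma \ref{lem:prior}(iii) and the form of the inverse-gamma density, its probability is at least $\exp(-a^{1+\delta}-C/s)$. On this event, \eqref{eq:lip} gives $h^2(f_{\mu,\sigma},f_0)\precsim\xi^\kappa\log(1/\xi)$.

For each $y\in[-1,1]$ there is an interval of length $c\xi/a$ on which $|\mu-y|\le4\xi$. Hence $f_{\mu,\sigma}(y)\succsim(\xi/a)\exp(-8\xi^2/s^2)$, and $\log\norm{f_0/f_{\mu,\sigma}}_\infty\precsim s^{-2\delta}$. Lemma 8 of \cite{GV07} states that
\[
K(f_0,f)\precsim h^2(f_0,f)(1+\log\norm{f_0/f}_\infty),\qquad V(f_0,f)\precsim h^2(f_0,f)(1+\log\norm{f_0/f}_\infty)^2 .
\]
For small $s$, the event is therefore contained in $\mathcal{K}(\epsilon)$ with $\epsilon^2=s^{\kappa-(\kappa+5)\delta}$. Since $\delta$ is arbitrary and $\alpha=2b/\kappa$, the lemma follows.
\end{proof}

The last lemma is the key to Theorem \ref{thm:best}. It says that if the mixing measure has appreciable mass near the top of its support, then the far quantiles of the mixture cannot level off faster than those of a Gaussian tail.

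\begin{lem}\label{lem:convex}
Fix $0<\vartheta_0<\vartheta<1$ and let $L$ be large in terms of $\vartheta_0$ and $\vartheta$. Let $\nu$ be a probability measure on $(-\infty,z]$ with $\nu([z-\sigma,z])\ge e^{-\vartheta_0L}$. For $f=\phi_\sigma*\nu$, define $X(u)$ by $\bar F(X(u))=e^{-u}$. On the range $\vartheta L<u\le L$, $X(u)$ is an increasing convex function of $\sqrt{2(u-\vartheta L)}$ with slope at most $\sigma$.
\end{lem}

\begin{proof}
Let $I=-\log\bar F$, so that $X$ is the inverse of $I$. The function $\bar F$ is the convolution of $\phi_\sigma$ with a nonnegative function. Thus $e^{x^2/(2\sigma^2)}\bar F(x)$ is the Laplace transform of a positive measure and is log-convex. This gives the standard bound $I''\le\sigma^{-2}$.

Put $t=(x-z)/\sigma$. We have $\bar F(x)\ge e^{-\vartheta_0L}\bar\Phi(t+1)\ge e^{-\vartheta_0L}\phi(t_++2)$, so $I(x)\le\vartheta_0L+(t_++3)^2/2$. If $u=I(x)\in(\vartheta L,L]$ and $L$ is large, it follows that
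\[
t\ge\sqrt{2(u-\vartheta_0L)}-3\ge\sqrt{2(u-\vartheta L)} .
\]
Since $\phi(y)\ge y\bar\Phi(y)$ and $\nu$ lives on $(-\infty,z]$, we also have $\sigma I'(x)\ge t$. The slope in question is $S(u)=\sqrt{2(u-\vartheta L)}/I'(X(u))$. It is therefore at most $\sigma$, and
\[
(\log S)'(u)=\frac1{2(u-\vartheta L)}-\frac{I''(x)}{I'(x)^2}\ge\frac1{2(u-\vartheta L)}-\frac1{t^2}\ge0 .\qedhere
\]
\end{proof}

\section{Proof of the main theorems}\label{sec:proof}

We use two general results. Let $\tilde\epsilon_n\to0$ and $n\tilde\epsilon_n^2\to\infty$, and suppose that
\begin{equation}\label{eq:thick}
\Pi\{\mathcal{K}(\tilde\epsilon_n)\}\ge\exp(-n\tilde\epsilon_n^2).
\end{equation}
\begin{enumerate}
\item[(G1)] Any sets of prior probability at most $\exp(-3n\tilde\epsilon_n^2)$ have posterior probability tending to $0$ in probability (Lemma 1 of \cite{Cas}, attributed there to Ghosal and van der Vaart).
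\item[(G2)] Suppose also that $\tilde\epsilon_n\le\bar\epsilon_n\to0$ and that some sets of densities $\mathcal{F}_n$ satisfy $\log N(\bar\epsilon_n/2,\mathcal{F}_n,h)\precsim n\bar\epsilon_n^2$ and $\Pi(\mathcal{F}_n^c)\le\exp(-5n\tilde\epsilon_n^2)$. Then $\Pi\{h(f_{\mu,\sigma},f_0)>C\bar\epsilon_n\mid Y^{(n)}\}\to0$ in probability for large $C$ (Theorem 2.1 of \cite{GV01}).
\end{enumerate}

\noindent\textbf{Proof of Theorem \ref{thm:exact}:}
(i) Since $h^2\le K$, Lemma \ref{lem:KL} bounds the prior mass from below. For the other direction, put $s^\kappa=\epsilon^2$, fix $0<b'<b$ and let $a=s^{-b'}$. We claim that, for a suitable $m$ and small $s$, no point of $\Theta_m(a)$ satisfies $h(f_{\mu,\sigma},f_0)\le\epsilon$.

If $b=1$, this follows from Lemma \ref{lem:fold}(i), because $\sigma\ge s^{b'}$ on $\Theta_m(a)$. If $b=\kappa-1/2$, choose $\delta$ with $b'(1+\delta)<b$, and then $m$ with $b'(m\delta-1)\ge1$. The claim now follows from Lemma \ref{lem:fold}(ii). By Lemma \ref{lem:prior}(i), the ball has prior probability at most $\exp(-cs^{-b'})$. Letting $b'\uparrow b$ proves (i).

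(ii) Write $\gamma=\gamma_\kappa$, so that $1-2\gamma=\alpha\gamma$. For a small fixed $t>0$, set $\tilde\epsilon_n=n^{-\gamma+t}$. Then $n\tilde\epsilon_n^2=n^{\alpha\gamma+2t}$, and \eqref{eq:thick} holds for large $n$ by Lemma \ref{lem:KL}. By (i), the Hellinger ball of radius $n^{-\gamma-\delta}$ has prior probability $\exp\{-n^{\alpha(\gamma+\delta)+o(1)}\}$. If $2t<\alpha\delta$, its posterior probability tends to $0$ by (G1).

For the upper bound, let $a_n=n^{\alpha\gamma+3t}$ and $\bar\epsilon_n=n^{-\gamma+2t}$, and let $\mathcal{F}_n$ be the image of $\Theta_m(a_n)$. For large $m$, parts (i) and (ii) of Lemma \ref{lem:prior} verify the conditions of (G2). The posterior thus concentrates on $\{h(f_{\mu,\sigma},f_0)\le n^{-\gamma+3t}\}$, and we may take $3t<\delta$.

(iii) By (G1), the posterior also concentrates on $\Theta_m(a_n)$ for every fixed $m$. Apply Lemma \ref{lem:fold}(iii) with $s^\kappa=n^{-2\gamma+6t}$, $a=a_n$, $t$ in place of $\delta$, and $m$ large. Here $\ell/\bar s^{\,\kappa}\ge n^{4\gamma-1-Ct}$, with $C$ free of $t$. This tends to infinity for small $t$, because $\gamma>1/4$ by \eqref{eq:exps}. Hence $\cN(\mu)\succsim n^{(4\gamma-1-Ct)/(2\kappa)}$ with posterior probability tending to $1$. As $t$ is arbitrary, (iii) follows. \qed

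\begin{rem}
For $\kappa\ge3/2$, the upper bound on the prior mass in (i) holds for \emph{every} joint law of $(A,\sigma)$ independent of $W$. Indeed, Lemma \ref{lem:fold}(ii) needs no lower bound on $\sigma$. Given $A\le a$, the bound $\norm{\mu^{(m)}}_\infty\le a^{m+1}$ fails with probability at most $e^{-ca}$. Given $A>a$, consider $\int_0^1\min\{1,(|\mu(t)|-2)_+\}\,dt$. Its mean is a positive constant, whereas it is $O(\epsilon^2)$ on the Hellinger ball by \eqref{eq:occ}. It is $1$-Lipschitz on $L_2[0,1]$, where the covariance operator of $\mu$ has norm $O(1/A)$. Gaussian concentration then bounds the conditional probability of the ball by $e^{-ca}$.
\end{rem}

\noindent\textbf{Proof of Theorem \ref{thm:best}:}
\emph{Step 1: (b) implies (a).} Let $E_n=\{K(f_0,f_{\mu,\sigma})\le Mn^{-2\gamma}\}$ and $\pi_n=\Pi(E_n)$. Under (b), $\pi_n>0$ for large $n$. Put
\[
\mathcal{L}=\prod_{i\le2n}\frac{f_{\mu,\sigma}}{f_0}(Y_i),\qquad Q=\frac1{\pi_n}\int_{E_n}\mathcal{L}\,d\Pi .
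\]
Jensen's inequality gives $\mbox{E}(-\log Q)\le2Mn^{1-2\gamma}$. Also $\mbox{E}(\log Q)_+\le\mbox{E}Q\le1$, so $\mbox{E}(\log Q)_-\le2Mn^{1-2\gamma}+1$. By Markov's inequality and (b), each of the events
\[
Q\ge\exp(-Cn^{1-2\gamma}),\qquad\int_{E_{2n}}\mathcal{L}\,d\Pi\le4\pi_{2n},\qquad\Pi(E_{2n}\mid Y^{(2n)})\ge\tfrac12
\]
has probability at least $3/4$ for large $n$. They therefore intersect, and Bayes' formula gives $\pi_{2n}\ge\frac18\pi_n\exp(-Cn^{1-2\gamma})$. Iterating along powers of two and using the monotonicity of $\pi_n$, we obtain $\pi_n\ge\exp(-C'n^{1-2\gamma})$. Since $h^2\le K$, (a) holds with a larger $M$.

\emph{Step 2: approximations at every accuracy.} Put $\vartheta_*=1/(2\gamma)-1\in(0,1/2)$. By (a), $\Pi\{h^2(f_{\mu,\sigma},f_0)\le e^{-L}\}\ge\exp(-Ce^{\vartheta_*L})$ for all large $L$. Fix a small $\delta>0$ and $m\ge1/\delta$, and let $a=e^{(\vartheta_*+\delta)L}$. By Lemma \ref{lem:prior}(i), this ball contains a point $(\mu_L,\sigma_L)$ of $\Theta_m(a)$. Write $f_L$ for its density.

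We have $f_L\le1/\sigma_L$, while $f_L$ gives mass at least $1/4$ to a fixed bounded interval. So $\sigma_L\le C$. By symmetry of the noise, \eqref{eq:sets} and Assumption \ref{ass:mom},
\[
\big|\{|\mu_L|>e^{\delta L}\}\big|\le2F_L(|y|>e^{\delta L})\le5e^{-L}.
\]
Lemma \ref{lem:markov} on intervals of length $a^{-1-\delta}$ now gives $\norm{\mu_L'}_\infty\precsim e^{\delta L}a^{1+\delta}$.

Fix any $\vartheta_1\in(\vartheta_*,1/2)$. For small enough $\delta$ and large $L$, we thus have $\norm{\mu_L'}_\infty\le e^{\vartheta_1L}$. With $z_L=\max\mu_L$, it follows that
\begin{equation}\label{eq:top}
e^{-\vartheta_1L}\le\sigma_L\le C,\qquad \nu_{\mu_L}([z_L-\sigma_L,z_L])\ge\sigma_Le^{-\vartheta_1L}.
\end{equation}

\emph{Step 3: spacings of the true quantiles.} Choose $x(u)$ with $\bar F_0(x(u))=e^{-u}$, and let $X_L(u)$ be the corresponding quantile of $f_L$. By \eqref{eq:sets},
\begin{equation}\label{eq:interlace}
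X_L(u-1)\le x(u)\le X_L(u+1)\qquad(1<u\le L-4).
\end{equation}
Fix $\lambda>1$ with $\lambda^{-2}>2\vartheta_1$, which is possible because $\vartheta_1<1/2$. Put
\[
d_k=x(\lambda^{k+1})-x(\lambda^k)>0,\qquad L_k=\lambda^{k+2}+4 .
\]
With $X=X_{L_k}$, \eqref{eq:interlace} gives
\[
d_k\le X(\lambda^{k+1}+1)-X(\lambda^k-1),\qquad d_{k+1}\ge X(\lambda^{k+2}-1)-X(\lambda^{k+1}+1).
\]
Suppose that the mass in \eqref{eq:top} at $L=L_k$ is at least $e^{-\vartheta_0L_k}$ for all large $k$, and let $\vartheta_0<\vartheta<\lambda^{-2}$. The slope bound and the convexity in Lemma \ref{lem:convex} then yield
\begin{equation}\label{eq:ratio}
d_k\le\sigma_{L_k}\sqrt{2L_k}\ \text{ for large }k,\qquad
\liminf_{k\to\infty}\frac{d_{k+1}}{d_k}\ge\varrho(\vartheta,\lambda):=\frac{\sqrt{1-\vartheta}-\sqrt{\lambda^{-1}-\vartheta}}{\sqrt{\lambda^{-1}-\vartheta}-\sqrt{\lambda^{-2}-\vartheta}} .
\end{equation}

We use \eqref{eq:ratio} twice. By \eqref{eq:top} it applies with $\vartheta_0=2\vartheta_1$. Since $\varrho>0$, the spacings $d_k$ decay at most geometrically, and so $\sigma_{L_k}\ge L_k^{-C}$ for large $k$. Substituting this into \eqref{eq:top} shows that \eqref{eq:ratio} applies with every $\vartheta_0\in(\vartheta_1,\lambda^{-2})$. By continuity, $\liminf d_{k+1}/d_k\ge\varrho(\vartheta_1,\lambda)$.

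Rationalizing the two differences and expanding at $\lambda=1$ gives
\[
\varrho(\vartheta,\lambda)=\lambda\,\frac{\sqrt{\lambda^{-1}-\vartheta}+\sqrt{\lambda^{-2}-\vartheta}}{\sqrt{1-\vartheta}+\sqrt{\lambda^{-1}-\vartheta}},\qquad
\lim_{\lambda\downarrow1}\frac{\log\varrho(\vartheta,\lambda)}{\log\lambda}=1-\frac1{2(1-\vartheta)} .
\]
The limit is positive at $\vartheta=\vartheta_1<1/2$. For $\lambda$ near $1$ the spacings therefore grow geometrically, and $\liminf_{u\to\infty}\log x(u)/\log u\ge\log\varrho(\vartheta_1,\lambda)/\log\lambda$. Letting $\lambda\downarrow1$ and then $\vartheta_1\downarrow\vartheta_*$, we find
\[
\liminf_{u\to\infty}\frac{\log x(u)}{\log u}\ge1-\frac1{2(1-\vartheta_*)}=\frac1{r_\gamma}.
\]
This is the lower bound in \eqref{eq:tails}. Summing the first inequality in \eqref{eq:ratio}, with $\sigma_{L_k}\le C$, gives $x(u)\le C\sqrt u$ for large $u$, which is the upper bound. The left tail follows by reflection.

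Finally, (a) or (b) for one value of $\gamma$ implies the same condition for every smaller value. The statement on compact support thus holds for all $\gamma>1/3$. \qed

\section{Discussion}\label{sec:disc}

For the densities in Assumption \ref{ass:beta}, the rate of the NL-LVM is set by the endpoints of the support. When $\kappa<3/2$ the main cost is that of a small noise level. When $\kappa>3/2$ it is the curvature needed to turn inside a thin layer. The two costs balance at the semicircle law, whose lift to the disc is uniform.

Several questions remain. By Theorems \ref{thm:exact}(i) and \ref{thm:best}, the supremum of the exponents $\gamma$ for which some compactly supported density satisfies condition (a) lies in $[3/10,1/3]$. We have not determined it. Theorem \ref{thm:best} concerns prior mass and Kullback--Leibler contraction, and our lower bound for Hellinger contraction itself is proved only under Assumption \ref{ass:beta}. We have not identified the $n^{o(1)}$ factors or treated different orders of vanishing at the two endpoints. Since the obstruction lives on sets of small probability, the posterior may also contract faster in total variation.

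\appendix

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:prior}}

\begin{proof}
(i) Each of the events $\{A>a\}$, $\{\sigma<1/a\}$ and $\{\sigma>e^a\}$ has probability at most $e^{-ca}$ for large $a$. On $\{A\le a\}$ we have $\norm{\mu^{(j)}}_\infty\le a^j\sup_{[0,a]}|W^{(j)}|$. The processes $W$ and $W^{(m)}$ are continuous, stationary and Gaussian. Fernique's theorem on unit intervals gives $\mbox{P}(\sup_{[0,a]}|W^{(j)}|>a)\precsim ae^{-ca^2}$ for $j=0$ and $j=m$.

(ii) By \eqref{eq:lip}, it suffices to cover the transfer functions at radius $c\epsilon/a$ in the supremum norm and the values of $\log\sigma$ at radius $c\epsilon$. The transfer functions lie in a ball of radius $Ca^{m+1}$ in $C^m[0,1]$. By the Kolmogorov--Tikhomirov bound \cite{KT}, their entropy at this radius is $O((a^{m+2}/\epsilon)^{1/m})$. The grid for $\log\sigma$ adds at most $\log(Ca/\epsilon)$.

(iii) Fix a large $m$. Extend $\mu_a$ beyond each endpoint by its Taylor polynomial of degree $m$, multiplied by a smooth cutoff at scale $1/a$. The extension is in $C^m(\mathbb{R})$, is supported in $[-1,2]$, and satisfies $\norm{\mu_a}_2\precsim1$ and $\norm{\mu_a^{(m)}}_2\precsim a^m$.

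Condition on a value $A\in[a^{1+\delta/2},2a^{1+\delta/2}]$. Let $u$ be obtained by restricting the Fourier transform of $\mu_a$ to $[-A,A]$. By the Cauchy--Schwarz inequality, $\norm{u-\mu_a}_\infty\precsim a^mA^{1/2-m}$. This is below $a^{-R}/2$ when $m$ and then $a$ are large.

The process $W(A\,\cdot)$ has spectral density $s_A(\omega)=(2\sqrt\pi A)^{-1}e^{-\omega^2/(4A^2)}$. Its reproducing kernel Hilbert space $\mathbb{H}^A$ contains the real part of $t\mapsto\int e^{i\omega t}\psi(\omega)s_A(\omega)\,d\omega$, with squared norm at most $\int|\psi|^2s_A$ (Lemma 4.1 of \cite{VZ}). Since $s_A\succsim1/A$ on $[-A,A]$, we get $\norm{u}_{\mathbb{H}^A}^2\precsim A$.

Lemma 4.6 of \cite{VZ} states that $-\log\mbox{P}(\sup_{t\in[0,1]}|W(At)|\le\epsilon)\precsim A\log^2(A/\epsilon)$ for $A\ge1$ and small $\epsilon$. By the Cameron--Martin inequality, centering this ball at $u$ reduces its probability by at most the factor $\exp(-\norm{u}^2_{\mathbb{H}^A}/2)$. Hence
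\[
\Pi\{\norm{\mu-\mu_a}_\infty\le a^{-R}\mid A\}\ge\exp(-Ca^{1+\delta/2}\log^2a).
\]
The chosen range of $A$ has probability at least $\exp(-Ca^{1+\delta/2}\log^qa)$, and (iii) follows.
\end{proof}

\end{document}
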